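# ELIMINATION OF SIDE CONDITIONS WHOSE TANGENT SPACE IS A SEPARABLE BANACH LATTICE

Claude

*Autonomous unpublished manuscript*

In 1940 Goldstine[1] studied the minimum of a functional subject to an equation $g(x)=0$ between Banach spaces. His sufficiency proof eliminates the side condition: near a regular point the solutions are written as a smooth function of a free variable in the null space $M$ of $\delta g$. For this he used his hypothesis (b), that $M$ has a complement, which Murray had shown may fail. The multiplier rule and the second order conditions are now known without (b),[2] but the usual theorems on elimination retain it.[3] By theorems of Sobczyk and Zippin,[4] $c_0$ is the only infinite-dimensional separable space that is complemented in every separable space containing it.

We ask here for which spaces $M$ the elimination is always possible, however $M$ lies in the surrounding space. We answer the question for infinite-dimensional separable Banach lattices. For analytic equations there are, up to isomorphism, exactly three such spaces: $c_0$, $\ell_1$ and $L_1$. For every other lattice in this class, Hilbert space included, some quadratic equation admits no elimination of class $C^1$. If equation and elimination are to have the same finite class $C^k$, only $c_0$ remains.

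The nearest earlier work known to us is linear or concerns liftings. Kadets, and Kalton and Ostrovskii,[5] showed that close subspaces need not be isomorphic. Cabello Sánchez and Castillo[6] decided for most pairs of classical spaces whether all extensions of one by the other split. Ryan[7] proved a lifting property for holomorphic maps on $\ell_1$.

**1. The elimination problem.** All spaces are real Banach spaces, and operators are bounded and linear. Let $g$ map a region $X_0$ of $X$ into $Y$. The classes $C^k$ are those of Fréchet. We call $g$ *analytic* if near each point its increment is a series $\sum_{n\ge1}G_n(\xi,\dots,\xi)$, with $G_n$ multilinear and $\|G_n\|\le B^n$. We call it *quadratic* if it is a continuous polynomial of degree at most two.

A solution $x_0$ of $g(x)=0$, with $g$ of class $C^1$, is *regular* if $A=\delta g(x_0)$ maps $X$ onto $Y$. There is then a constant $\kappa$ such that each $\eta$ in $Y$ equals $A\xi$ with $\|\xi\|\le\kappa\|\eta\|$. The null space $M$ of $A$ is the *tangent space*. A *chart* is a function $x(\mu)$ of class $C^1$ on a neighborhood of zero in $M$ such that
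$$g[x(\mu)]=0,\qquad x(0)=x_0,\qquad \delta x(0)\mu=\mu .$$
Goldstine's hypothesis (a) asks for an arc of solutions in each direction $\mu$, and a chart supplies all these arcs together. Under (b) the implicit function theorem gives a chart as smooth as $g$.

LEMMA 1.1. *A chart maps every sufficiently small ball about zero homeomorphically onto a neighborhood of $x_0$ in the set of solutions.*

For small $r$ we have
$$\|x(\mu')-x(\mu)-(\mu'-\mu)\|\le\tfrac15\|\mu'-\mu\|$$
on the ball of radius $r$, so the chart is a homeomorphism onto its image there. Also $\|A(z'-z)\|\le\|z'-z\|/(4\kappa)$ for solutions $z,z'$ within $2r$ of $x_0$.

Let $z$ be a solution within $r/3$ of $x_0$. Start from $\mu_0=0$ and write $d_j=\|z-x(\mu_j)\|$. Some $\nu_j$ in $M$ satisfies $\|z-x(\mu_j)-\nu_j\|\le d_j/4$, and $\mu_{j+1}=\mu_j+\nu_j$ gives $d_{j+1}\le d_j/2$. Since $\sum\|\nu_j\|\le5d_0/2<r$, the $\mu_j$ stay in the ball and converge to a point with $x(\mu)=z$. This proves the lemma.

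A chart therefore converts the local problem of minimizing $f$ subject to $g=0$ into that of minimizing $f[x(\mu)]$ freely.

By an *equation with tangent space $M$* we mean a map $g$ between any two Banach spaces, together with a regular solution whose tangent space is isomorphic to $M$. We write $L_1$ for $L_1[0,1]$.

THEOREM 1.1. *Let $M$ be an infinite-dimensional separable Banach lattice. The following statements are equivalent.*

(i) *Every analytic equation with tangent space $M$ has an analytic chart.*

(ii) *Every quadratic equation with tangent space $M$ has a chart.*

(iii) *A copy of $M$ in a Banach space is complemented whenever the quotient is isomorphic to $M$; that is, $\operatorname{Ext}(M,M)=0$.*

(iv) *$M$ is isomorphic to $c_0$, $\ell_1$ or $L_1$.*

THEOREM 1.2. *Let $M$ be an infinite-dimensional separable Banach lattice, and let $1\le k<\infty$. Every equation of class $C^k$ with tangent space $M$ has a chart of class $C^k$ if and only if $M$ is isomorphic to $c_0$.*

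Both $\ell_1$ and $L_1$ have uncomplemented copies in $C[0,1]$, so (i) applies where (b) fails. The classification includes all spaces with an unconditional basis. We do not obtain one for arbitrary Banach spaces, and we leave the class $C^\infty$ undecided for $\ell_1$ and $L_1$.

**2. Sufficient conditions.** We begin with a reduction to separable spaces.

LEMMA 2.1. *Let $0$ be a regular solution with separable tangent space $M$. There are separable closed subspaces $X'\supset M$ and $Y'$ such that $g(X_0\cap X')\subset Y'$ and $AX'=Y'$.*

Put $X_1=M$. Given $X_j$, let $Y_j$ be the closed span of $g(X_0\cap X_j)$ and $AX_j$. For each $\eta$ in a countable dense subset of $Y_j$ choose a preimage under $A$ of norm at most $\kappa\|\eta\|$. Let $X_{j+1}$ be the closed span of these preimages and $X_j$. The closures $X',Y'$ of the two unions satisfy the inclusion by continuity, and $AX'=Y'$ by successive approximation.

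A chart for the restricted equation is a chart for the original one. In particular, the counterexamples required for Theorems 1.1 and 1.2 can all be placed in separable spaces.

THEOREM 2.1. *An equation with tangent space $c_0$ that is analytic, or of class $C^k$ with $1\le k\le\infty$, has a chart of the same class.*

Indeed, after translating $x_0$ to the origin, Sobczyk's theorem shows that (b) holds in $X'$.

THEOREM 2.2. *For any measure $\nu$, an analytic equation with tangent space $L_1(\nu)$ has an analytic chart.*

We use the lifting theorem of Lindenstrauss:[8] if the null space of a surjection $A:X\to Y$ is complemented in its bidual, then every operator from an $L_1$-space to $Y$ has the form $AR$. The space $L_1(\nu)$ is complemented in its bidual.

Give $M$ the norm of $L_1(\nu)$. Its projective tensor powers are $L_1$-spaces, and so is their $\ell_1$-sum $E$. Apply the open mapping theorem to $R\mapsto AR$, acting on operators from $E$. We obtain a constant $K$, independent of $n$, such that every bounded $n$-linear map $\Psi:M^n\to Y$ equals $A\Phi$ with $\Phi$ multilinear and $\|\Phi\|\le K\|\Psi\|$.

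Let $G_j$ be the coefficients of $g$ at $x_0$, and let $\Phi_1$ be the inclusion of $M$ in $X$. Choose $n$-linear maps $\Phi_n$ successively, with the bound just stated, so that
$$A\Phi_n=-\sum_{j\ge2}\ \sum_{n_1+\dots+n_j=n}G_j(\Phi_{n_1},\dots,\Phi_{n_j}).\tag{2.1}$$
Here the $n_i$ are positive, and the $\Phi_{n_i}$ act on consecutive groups of variables. By induction $\|\Phi_n\|\le a_n$, where $a(t)=\sum a_nt^n$ is the solution of
$$a=\|\Phi_1\|t+K\sum_{j\ge2}(Ba)^j,\qquad a(0)=0.$$
This scalar series converges near zero by the implicit function theorem. Hence $x(\mu)=x_0+\sum\Phi_n(\mu,\dots,\mu)$ is analytic, and (2.1) gives $g[x(\mu)]=0$.

We have proved that (iv) implies (i), which contains (ii). The theorems of Sobczyk and Lindenstrauss also show that (iv) implies (iii).

**3. Necessary conditions.** Call a space $M$ *rigid* if it has the following property. Whenever $A,T:X\to Y$ are operators, with $A$ surjective and $\ker A$ isomorphic to $M$, there are for all small $t$ operators $J_t:\ker A\to X$ such that $(A+tT)J_t=0$ and $J_t$ tends in norm to the inclusion as $t\to0$.

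LEMMA 3.1. *A nonzero Banach space satisfying* (ii) *or* (iii) *is rigid.*

Identify $M$ with $\ker A$, and first assume (ii). Choose $m$ in $M$ and $\lambda$ in $X^*$ with $\lambda(m)=1$. The equation
$$g(x)=Ax+\lambda(x)Tx=0$$
has a chart $x(\mu)$ at the origin. For small $t$ choose $b=b(t)\to0$ such that $z=x(bm)$ satisfies $\lambda(z)=t$, and put $J=\delta x(bm)$. Differentiation gives
$$(A+tT)J\mu+\lambda(J\mu)Tz=0 .$$
The operators $A+tT$ are uniformly open for small $t$, so there are vectors $\xi_t\to0$ with $(A+tT)\xi_t=Tz$. Then $J_t\mu=J\mu+\lambda(J\mu)\xi_t$ is as required.

Now assume (iii). For any operator $R:M\to Y$ the space $\{(\xi,\mu):A\xi=R\mu\}$ contains $M\times\{0\}$ with quotient $M$. A complement yields $R=AR'$, and the open mapping theorem allows $\|R'\|\le K\|R\|$. Starting from the inclusion $R_0$, solve $AR_{j+1}=-TR_j$ in this way. Then $J_t=\sum t^jR_j$ proves the lemma.

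Our first obstruction to rigidity comes from extensions that do not split.

LEMMA 3.2. *Let $\pi_n:V_n\to G_n$ be a finite or infinite sequence of uniformly bounded, uniformly open surjective operators, with null spaces $F_n$. Let $\kappa_n$ be the infimum of the norms of the linear right inverses of $\pi_n$, infinite if there are none, and suppose $\sup\kappa_n=\infty$. Suppose there are uniformly bounded operators*
$$\alpha_n:F_n\to M,\quad\beta_n:M\to F_n,\quad\alpha_n':G_n\to M,\quad\beta_n':M\to G_n$$
*satisfying*
$$\beta_n\alpha_n=I,\quad\beta_n'\alpha_n'=I,\quad\beta_n\alpha_j=0\ (j\ne n),\quad\beta_n'\alpha_j=0\ (\text{all }j).\tag{3.1}$$
*Then $M$ is not rigid.*

Choose summable $\varepsilon_n>0$ with $\sup\varepsilon_n\kappa_n=\infty$. Let $Y$ be the $\ell_1$-sum of the $G_n$. Let $X$ be the quotient of the $\ell_1$-sum of $M$ and the $V_n$ by the closed subspace
$$\Big\{\Big(-\sum\alpha_nu_n,\ (u_n)\Big):u_n\in F_n,\ \sum\|u_n\|<\infty\Big\}.$$
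By (3.1), the formulas
$$p_n(m,v)=v_n+\beta_nm,\qquad r_n(m,v)=\beta_n'm$$
define uniformly bounded operators on $X$. Put $A(m,v)=(\pi_nv_n)$ and $T=(\varepsilon_nr_n)$. Then $A$ is onto, its $n$th component is $\pi_np_n$, and $m\mapsto(m,0)$ is an isomorphism of $M$ onto $\ker A$.

If $M$ were rigid, then for some $t\ne0$ all the operators $r_nJ_t\alpha_n'$ would be within $1/2$ of the identity. But
$$\pi_np_nJ_t\alpha_n'=-t\varepsilon_nr_nJ_t\alpha_n'.$$
This gives $\kappa_n\le C/(|t|\varepsilon_n)$ with $C$ independent of $n$, a contradiction.

We say that $M$ contains $\ell_p^n$ *uniformly complemented* if there are operators $\alpha:\ell_p^n\to M$ and $\beta:M\to\ell_p^n$ with $\beta\alpha=I$ and norms bounded independently of $n$.

THEOREM 3.1. *In each of the following cases the Banach space $M$ is not rigid, and is therefore the tangent space of a quadratic equation with no chart:*

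(1) *$M$ contains both $\ell_1^n$ and $\ell_\infty^n$ uniformly complemented;*

(2) *$M$ contains $\ell_2^n$ uniformly complemented;*

(3) *$M$ is isomorphic to $C(K)$ for an infinite compact metric space $K$, but not to $c_0$.*

There are surjections $\pi:V\to G$ with uncomplemented null space $F$ when $(F,G)$ is $(\ell_1,c_0)$,[6] $(\ell_2,\ell_2)$,[9] or $(C[0,\omega^\omega],c_0)$.[10] In case (3), $M$ contains a complemented copy of $C[0,\omega^\omega]$, which is isomorphic to $C[0,\omega^\omega]\oplus c_0$.[11] Lemma 3.2 then applies with a single index.

In cases (1) and (2) use the first and second pair respectively. Let $G_n$ be the span of the first $n$ unit vectors of $G$, and $F^n$ the closed span of the unit vectors of $F$ after the $n$th. Put $V_n=\pi^{-1}(G_n)/F^n$. The null spaces $F_n=F/F^n$ of the induced maps $\pi_n$ are uniformly isomorphic to $\ell_1^n$, respectively $\ell_2^n$.

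If the $\kappa_n$ were bounded, the projections of $F$ onto its first $n$ coordinates would extend to uniformly bounded operators $\pi^{-1}(G_n)\to F$. Since $F$ is a dual space, a weak-star limit along a free ultrafilter would give a projection of $V$ onto $F$. Thus $\sup\kappa_n=\infty$.

It remains to arrange (3.1). We choose the pairs $(\alpha_n,\beta_n)$ and $(\alpha_n',\beta_n')$ alternately, so that the associated projections annihilate one another. Let $P$ be the sum of the projections already chosen, and suppose a copy of $\ell_p^n$ is wanted next. Take $\alpha,\beta$ for $\ell_p^N$, with unit vectors $e_i$ and coordinate functionals $e_i^*$.

The pairs $(P\alpha e_i,e_i^*\beta P)$ lie in a fixed bounded subset of a finite-dimensional space. For large $N$, some $2n$ of them are therefore as close together as we please. Group their indices in pairs. Let $u:\ell_p^n\to\ell_p^N$ send the unit vectors to the corresponding differences $e_i-e_j$, and let $u'$ be half the transposed matrix. Then $u'u=I$, while $P\alpha u$ and $u'\beta P$ are arbitrarily small. Put
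$$\tilde\alpha=(I-P)\alpha u,\qquad\tilde\beta=(u'\beta\tilde\alpha)^{-1}u'\beta(I-P).$$
These satisfy $\tilde\beta\tilde\alpha=I$, $P\tilde\alpha=0$ and $\tilde\beta P=0$, with bounds independent of $P$ and $n$. The theorem follows.

By Pisier's theorem,[12] case (2) includes every infinite-dimensional space of nontrivial type, whether or not it is a lattice.

**4. The case of a lattice.** Theorem 3.1 does not reach all lattices, since one that is neither an $AL$-space nor an $AM$-space may still be locally very close to $\ell_1$ or $c_0$. For these we move $M$ along a scale of Calderón products. The model by Laurent polynomials is a standard one in interpolation theory, and the derivative of our first scale is the map of Kalton and Peck.[13]

Let $D=C(K)$, with $K$ compact, carry two lattice norms $\|\cdot\|_0$ and $\|\cdot\|_1$. For $0<\sigma<1$ put
$$\|x\|_\sigma=\inf\big\{\max(\|a\|_0,\|b\|_1):|x|\le a^{1-\sigma}b^\sigma\big\},\tag{4.1}$$
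where $a,b$ are strictly positive functions in $D$. We assume that these lattice seminorms are norms, as they will be in both applications, and denote the completions by $M_\sigma$. Let $P_n(\sigma)$ and $Q_n(\sigma)$ be the least constants such that
$$\Big\|\sum x_i\Big\|_\sigma\le P_n(\sigma)\max\|x_i\|_\sigma,\qquad\sum\|x_i\|_\sigma\le Q_n(\sigma)\Big\|\sum x_i\Big\|_\sigma\tag{4.2}$$
for all disjoint $x_1,\dots,x_n$ in $D$. Both lie between $1$ and $n$.

LEMMA 4.1. *If $0<\theta<1$ and $M_\theta$ is rigid, then for each $\sigma$ sufficiently near $\theta$ there is a constant $C$ such that, for all $n$,*
$$P_n(\theta)\le CP_n(\sigma),\qquad Q_n(\theta)\le CQ_n(\sigma).$$

We first exhibit the $M_\sigma$ as null spaces. On the Laurent polynomials $w(\zeta)=\sum w_j\zeta^j$ with coefficients in $D$ consider the two norms
$$\Big\|\sum|w_j|\Big\|_0,\qquad\Big\|\sum e^j|w_j|\Big\|_1 .$$
Let $V$ be the direct sum of the two completions, with the maximum norm. Embed the polynomials diagonally, and let $W$ be their closure.

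Multiplication by $\zeta$ is a surjective isometry of the first summand, and $e$ times a surjective isometry of the second. Hence multiplication by $\zeta-e^\sigma$ is an invertible operator $B_\sigma$ on $V$. It maps $W$ into itself, and so induces a surjection $A_\sigma$ of $X=V/W$. The null space of $A_\sigma$ is the range of the operator
$$E_\sigma:W\to X,\qquad E_\sigma w=B_\sigma^{-1}w+W,$$
which is continuous in norm as a function of $\sigma$.

For a polynomial $w$, the number $\|E_\sigma w\|$ is comparable, uniformly for $\sigma$ near $\theta$, with
$$\operatorname{dist}(w,B_\sigma W)=\inf\{\|w'\|:w'\text{ a polynomial},\ w'(e^\sigma)=w(e^\sigma)\}.$$
Hölder's inequality gives $\|w'(e^\sigma)\|_\sigma\le\|w'\|$. Conversely, given $x,a,b$ as in (4.1), put
$$w_j=e^{-j\sigma}\max\big(0,\,1-|\log(b/a)-j|\big)\,x .$$
Then $w(e^\sigma)=x$, $\sum|w_j|\le ea$ and $\sum e^j|w_j|\le eb$. Thus every $x$ in $D$ has a representation
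$$x=w(e^\sigma),\qquad\|w\|\le3\|x\|_\sigma,\qquad w_j=0\text{ wherever }x=0.\tag{4.3}$$
It follows that $E_\sigma w\mapsto w(e^\sigma)$ extends to an isomorphism of $\ker A_\sigma$ onto $M_\sigma$, with bounds uniform near $\theta$.

Now $A_\sigma=A_\theta-(e^\sigma-e^\theta)I$. Rigidity and the continuity of $E_\sigma$ therefore give, for $\sigma$ near $\theta$, an operator $J:M_\theta\to M_\sigma$ such that all polynomials satisfy
$$\|Jw(e^\theta)-w(e^\sigma)\|_\sigma\le\varepsilon\|w\|,\qquad\|w(e^\sigma)\|_\sigma\ge c\|w(e^\theta)\|_\theta-\varepsilon\|w\|.\tag{4.4}$$
Here $c>0$ is fixed and $\varepsilon\to0$ as $\sigma\to\theta$. We take $\varepsilon\le\min(c/12,1/3)$.

Let $x_1,\dots,x_n$ have disjoint closed supports. Choose disjoint functions $0\le\chi_i\le1$ in $D$, with $\chi_i=1$ on the support of $x_i$, and put $z_i=\chi_iJx_i$. Represent $x=\sum x_i$ by (4.3) at the parameter $\theta$. For $\chi=\sum\pm\chi_i$ we have $\chi^2w=w$. Applying (4.4) to $\chi w$ and multiplying by $\chi$ gives
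$$\|\chi J(\chi x)-w(e^\sigma)\|_\sigma\le3\varepsilon\|x\|_\theta .$$
The average of $\chi J(\chi x)$ over the signs is $\sum z_i$. Consequently
$$\frac c2\Big\|\sum x_i\Big\|_\theta\le\Big\|\sum z_i\Big\|_\sigma\le4\Big\|\sum x_i\Big\|_\theta .$$
The same inequalities hold for each single pair $x_i,z_i$.

The $z_i$ are limits of disjoint elements of $D$, so they satisfy (4.2). Every disjoint family in $D$ is a uniform limit of families with disjoint closed supports. The lemma follows with $C=8/c$.

THEOREM 4.1. *A rigid separable Banach lattice is isomorphic to an $AM$-space or an $AL$-space.*

We use the standard theory of convexity and concavity of lattices.[14] In particular, a lattice is isomorphic to an $AM$-space if the first inequality in (4.2) holds for all finite disjoint families with one constant, and to an $AL$-space if the second does. It suffices to verify either inequality on a dense principal ideal.

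Suppose first that $M$ is $p$-convex for some $1<p<\infty$, and renorm it so that the convexity constant is one. By separability it has a dense principal ideal, which Kakutani's theorem identifies with some $D=C(K)$. Let $\|\cdot\|_0$ be the maximum norm and put $\|x\|_1=\||x|^{1/p}\|_M^p$. Then
$$\|x\|_\sigma=\big\||x|^{1/\sigma}\big\|_1^\sigma .$$
Thus $M=M_\theta$ for $\theta=1/p$, and $P_n(\sigma)=P_n(\theta)^{\sigma/\theta}$. Lemma 4.1 with $\sigma<\theta$ shows that $P_n(\theta)$ is bounded. So $M$ is isomorphic to an $AM$-space.

Suppose next that $M$ is $q$-concave for some $1<q<\infty$, again with constant one. Then $M$ is an order continuous function lattice on a probability space $(\Omega,\nu)$, and $M=M''$, where primes denote Köthe duals. The lattice $M'$ is $p$-convex with constant one for $1/p+1/q=1$. Let $N$ be the Banach function lattice with norm $\||z|^{1/p}\|_{M'}^p$.

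Lozanovskii's theorem[15] states that the Köthe dual of a Calderón product is isometrically the product of the Köthe duals. Applied to $L_\infty(\nu)^{1-\sigma}N^\sigma$, it shows that $L_1(\nu)^{1-\sigma}(N')^\sigma$ has the norm
$$\sup\Big\{\int|x|z^\sigma d\nu:z\ge0,\ \|z\|_N\le1\Big\}.\tag{4.5}$$
For $\sigma=\theta=1/p$ this is the norm of $M$.

Choose a strictly positive $u$ in $L_1(\nu)\cap N'$. Give $D=uL_\infty(\nu)$, which is lattice isomorphic to a space $C(K)$, the norms of $L_1(\nu)$ and $N'$. Then (4.1) agrees with (4.5) on $D$. Indeed, arbitrary factors $a,b$ can be replaced by elements of $D$ off the set $H=\{\max(a,b)>Ru\}$, while
$$\|x1_H\|_\sigma\le\|x1_H\|_0^{1-\sigma}\|x\|_1^\sigma\longrightarrow0\qquad(R\to\infty).$$
By order continuity $D$ is dense in $M$, so $M=M_\theta$.

Let $x_1,\dots,x_n$ be disjoint, and let $z_i\ge0$ lie in the unit ball of $N$ and vanish where $x_i$ does. The definition of $Q_n(\theta)$ gives $\|\sum z_i^\theta\|_{M'}\le Q_n(\theta)$, that is, $\|\sum z_i\|_N\le Q_n(\theta)^{1/\theta}$. Hence (4.5) yields $Q_n(\sigma)\le Q_n(\theta)^{\sigma/\theta}$. Lemma 4.1 with $\sigma<\theta$ bounds $Q_n(\theta)$, and $M$ is isomorphic to an $AL$-space.

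If neither supposition holds, then for each $n$ the lattice $M$ contains disjoint positive unit vectors $2$-equivalent to the basis of $\ell_1^n$, and others $2$-equivalent to that of $\ell_\infty^n$.[14] The latter spans are uniformly complemented by the Hahn–Banach theorem. For the former vectors $x_i$, choose a positive functional $\varphi$ with $\|\varphi\|\le2$ and $\varphi(x_i)\ge1$. Put $\varphi_i(x)=\sup_j\varphi(x\wedge jx_i)$ for $x\ge0$. Since $\sum\varphi_i\le\varphi$, the formula $\sum\varphi_i(x)x_i/\varphi(x_i)$ defines a projection of norm at most two. Case (1) of Theorem 3.1 now contradicts rigidity, and Theorem 4.1 is proved.

We can now finish Theorem 1.1. Either (ii) or (iii) makes $M$ rigid. An infinite-dimensional separable $AL$-space is isomorphic to $\ell_1$ or $L_1$. A separable $AM$-space is isomorphic to some $C(K)$ by Benyamini's theorem,[16] and case (3) of Theorem 3.1 then leaves only $c_0$. Thus (iv) holds.

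**5. Equations of finite class.** By Theorems 1.1 and 2.1, Theorem 1.2 will follow once $\ell_1$ and $L_1$ are excluded. The next lemma plays the Sobolev embedding against the divergence of $\sum|n|^{-2}$ in the plane, an idea due to Kislyakov.[17]

LEMMA 5.1. *There are a space $V\supset\ell_1$, with quotient map $\pi:V\to V/\ell_1$, and a function $h:\mathbb R^2\to V/\ell_1$ of class $C^1$ which on no nonempty open set equals $\pi H$ with $H$ of class $C^1$.*

Index $\ell_1$ by the pairs $n$ of positive integers. Choose $a_n\ge0$ with $\sum a_n^2<\infty$ and $\sum a_n/|n|=\infty$. For $b$ in the unit ball $B$ of $\ell_\infty$ put
$$u_b(s)=\sum b_na_n\cos(n\cdot s).$$
These functions have mean zero and form a relatively compact set in $L_2$ of the torus.

Every function of mean zero in that space is the divergence of a continuous periodic vector field.[18] Give the continuous fields with divergence in $L_2$ the graph norm, and recall that compact sets lift to compact sets under a surjective operator. After rotating the fields through a right angle, we obtain uniformly bounded, equicontinuous one-forms $\omega_b$ with $d\omega_b=u_b\,ds_1\wedge ds_2$ as distributions.

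Let $V$ be the space of bounded functions on $B$, which contains $\ell_1$ isometrically. Then $\omega=(\omega_b)$ is a continuous $V$-valued form. For each test function $\psi$,
$$\int\omega\wedge d\psi=\Big(a_n\int\psi(s)\cos(n\cdot s)\,ds\Big)_n\in\ell_1.\tag{5.1}$$
So $\pi\omega$ is closed, and it equals $dh$ for some $h$ of class $C^1$ with $h(0)=0$.

Suppose $h=\pi H$ on an open set $U$, with $H$ of class $C^1$. Then $\Phi=\omega-dH$ is a continuous $\ell_1$-valued form satisfying (5.1) for test functions in $U$. Fix a nonzero test function $\psi_0\ge0$ with support $S\subset U$, and use $\psi=\psi_0\cos(n\cdot s)$ in the $n$th coordinate. The integrals $\int\psi_0\cos^2(n\cdot s)\,ds$ have a positive lower bound, so
$$a_n\le C|n|\int_S|\Phi_n| .$$
Dividing by $|n|$ and summing gives $\sum a_n/|n|<\infty$. This contradiction proves the lemma.

To pass from class $C^1$ to class $C^k$ we use a familiar device from the theory of traces. For a test function $\rho$ on the plane put
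$$R_\rho(s,t)=\int h(s-t\tau)\rho(\tau)\,d\tau .$$
This function is of class $C^1$ on $\mathbb R^3$. Integration by parts shows that, for $j\ge1$, each first partial derivative of $t^jR_\rho$ is $t^{j-1}R_{\rho'}$ for another test function $\rho'$. Hence $\tilde h=t^{k-1}R_\rho$ is of class $C^k$. Taking $\int\rho=1$, we have
$$\partial_t^{k-1}\tilde h(s,0)=(k-1)!\,h(s).$$

If $M$ is $\ell_1$ or $L_1$, it is isomorphic to $\mathbb R^3\oplus\ell_1\oplus M_1$ for some space $M_1$. On $\mathbb R^3\oplus V\oplus M_1$ consider the equation
$$g(s,t,v,m)=\pi v-\tilde h(s,t)=0 .$$
It is of class $C^k$, and the origin is a regular solution. The tangent space is isomorphic to $M$, because the operator $\delta\tilde h(0)$ on $\mathbb R^3$ lifts to $V$.

Suppose there were a chart of class $C^k$. Its $\mathbb R^3$-component has surjective differential at zero, and hence a local right inverse of class $C^k$. Composing, we obtain a function $\tilde H$ of class $C^k$ with $\pi\tilde H=\tilde h$ near the origin. Then
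$$H(s)=\partial_t^{k-1}\tilde H(s,0)/(k-1)!$$
is of class $C^1$ and satisfies $\pi H=h$, contrary to Lemma 5.1. This completes the proof of Theorem 1.2.

---

[1] H. H. Goldstine, *Minimum problems in the functional calculus*, Bull. Amer. Math. Soc., vol. 46 (1940), pp. 142–149; F. J. Murray, Trans. Amer. Math. Soc., vol. 41 (1937), pp. 138–152.

[2] For the theorems of Lusternik and Graves see A. D. Ioffe, *Metric regularity. Theory and applications – a survey*, arXiv:1505.07920, §1.2. For second order conditions see H. Maurer and J. Zowe, Math. Programming, vol. 16 (1979), pp. 98–110.

[3] See, for example, J. Blot, *Rank theorem in infinite dimension and Lagrange multipliers*, arXiv:1710.02054, §3.

[4] A. Sobczyk, Bull. Amer. Math. Soc., vol. 47 (1941), pp. 938–947; M. Zippin, *The separable extension problem*, Israel J. Math., vol. 26 (1977), pp. 372–387.

[5] M. I. Kadets, *Note on the gap between subspaces*, Funkts. Anal. Prilozhen., vol. 9 (1975), no. 2, pp. 73–74; N. J. Kalton and M. I. Ostrovskii, *Distances between Banach spaces*, Forum Math., vol. 11 (1999), pp. 17–48.

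[6] F. Cabello Sánchez and J. M. F. Castillo, *Uniform boundedness and twisted sums of Banach spaces*, Houston J. Math., vol. 30 (2004), pp. 523–536.

[7] R. A. Ryan, *Holomorphic mappings on $\ell_1$*, Trans. Amer. Math. Soc., vol. 302 (1987), pp. 797–811.

[8] J. Lindenstrauss, *On a certain subspace of $\ell_1$*, Bull. Acad. Polon. Sci., vol. 12 (1964), pp. 539–542; see also N. J. Kalton and A. Pełczyński, Math. Ann., vol. 309 (1997), pp. 135–158.

[9] P. Enflo, J. Lindenstrauss and G. Pisier, *On the "three space problem"*, Math. Scand., vol. 36 (1975), pp. 199–210.

[10] F. Cabello Sánchez, J. M. F. Castillo, N. J. Kalton and D. T. Yost, *Twisted sums with $C(K)$ spaces*, Trans. Amer. Math. Soc., vol. 355 (2003), pp. 4523–4541.

[11] See H. P. Rosenthal, *The Banach spaces $C(K)$*, Handbook of the Geometry of Banach Spaces, vol. 2, 2003.

[12] G. Pisier, *Holomorphic semi-groups and the geometry of Banach spaces*, Ann. of Math., vol. 115 (1982), pp. 375–392.

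[13] N. J. Kalton and N. T. Peck, Trans. Amer. Math. Soc., vol. 255 (1979), pp. 1–30. For the model see M. Cwikel, N. J. Kalton, M. Milman and R. Rochberg, Adv. Math., vol. 169 (2002), pp. 241–312. Related results on scales with trivial derivative are in J. M. F. Castillo, W. H. G. Corrêa, V. Ferenczi and M. González, *On the stability of the differential process generated by complex interpolation*, J. Inst. Math. Jussieu, vol. 21 (2022), pp. 303–334.

[14] J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces II*, 1979, §§1.b–1.f, especially 1.b.14, 1.d.8, 1.f.7 and 1.f.12; P. Meyer-Nieberg, *Banach Lattices*, 1991, Chapter 2.

[15] G. Ya. Lozanovskii, *On some Banach lattices*, Siberian Math. J., vol. 10 (1969), pp. 419–431.

[16] Y. Benyamini, *Separable $G$ spaces are isomorphic to $C(K)$ spaces*, Israel J. Math., vol. 14 (1973), pp. 287–293.

[17] S. V. Kislyakov, *Sobolev imbedding operators and the nonisomorphism of certain Banach spaces*, Funct. Anal. Appl., vol. 9 (1975), pp. 290–294.

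[18] J. Bourgain and H. Brezis, *On the equation $\operatorname{div}Y=f$ and application to control of phases*, J. Amer. Math. Soc., vol. 16 (2003), pp. 393–426.
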